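\documentclass[onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,bm,mathrsfs}
\usepackage[noadjust]{cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\F}{\mathbb{F}_2}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title{Quadratic Codes Suffice for Adversarial Channels:\\ A Sharp Bernstein Inequality for Random Low-Degree Maps}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Linear codes cannot achieve the semantic-secrecy capacity of the binary wiretap channel of type II, and the pseudolinear codes proposed in their place use more and more independence as the rate gap closes. We show that algebraic degree two is enough. Our main result is a dimension-free Bernstein inequality for uniformly random maps of degree $d$ over $\F$, in which the exponent $2^a$ of the classical inequality becomes $\binom{a}{\le d}$. For each fixed $d$ it is sharp up to a constant factor in the deviation. For fixed $d\ge2$, discrete memoryless channels and dyadic input distributions, it yields a soft-covering lemma with the same exponent as independent codewords and with failure probability $2^{-\Omega(n^d)}$. Combining the inequality with a packing lemma, we show that quadratic codes drawn from an $O(n)$-bit seed achieve every rate below $1-H_2(p)-r$ on the binary adversarial wiretap channel, even when the reads are adaptive. After a symbolwise map or prefix channel, random quadratic codes also achieve the secrecy capacity of the wiretap channel II with a noisy main channel, and the average-error capacity of state-constrained arbitrarily varying channels outside the usual boundary case. For reliability alone, pseudolinear codes with $4$-wise independence suffice, which answers a question of Ruzomberka, Nikbakht, Brinton and Poor. The encoders are efficient. We make no such claim for the decoders.
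\end{abstract}

\section{Introduction}

Alice wants to send a message to Bob across a binary channel that an adversary partly controls. Of the $n$ bits that she transmits, the adversary inspects $rn$ of its choosing and then flips up to $pn$. It knows the code and has unlimited computing power. A code for this adversarial wiretap channel of type II, or $(p,r)$-AWTC II \cite{OW,WSN}, has two tasks:
\begin{enumerate}
\item (\textit{Reliability}) Bob should recover the message with high probability, whatever the adversary does.
\item (\textit{Secrecy}) The inspected bits should say almost nothing about the message, whatever its distribution.
\end{enumerate}
Wang \cite{Wang} showed that a code with independent random codewords performs both tasks at every rate
\begin{equation}\label{eq:rate}
R<1-H_2(p)-r,
\end{equation}
where $H_2$ is the binary entropy function. The right side is the capacity when $p=0$ or $r=0$.

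Against random noise, independent codewords can be traded for a random linear code, because the analysis uses only pairwise independence \cite{Gallager}. Against an adversary, a single code must meet exponentially many constraints, and the trade fails. Ruzomberka, Nikbakht, Brinton, Love and Poor \cite{RNBLP} proved that linear codes fall short of (\ref{eq:rate}) already for $p=0$. They recovered (\ref{eq:rate}) with pseudolinear codes \cite{GI}, whose codewords are $k$-wise independent. At distance $\epsilon$ from the limiting rate, their analysis needs $k=\Omega(1/\epsilon)$. The algebraic degree of the encoder, about $\log_2k$ in the standard construction, is therefore unbounded as $\epsilon\to0$. A companion paper on reliability \cite{RNBP} asks whether such growth of $k$ is necessary in any sense.

This paper determines how much non-linearity is needed: \textit{degree two suffices at every gap $\epsilon$}. The codewords of a random quadratic code are $7$-wise but not $8$-wise independent, so this does not follow from tail bounds for limited independence. We show that sums over such a code are nevertheless concentrated well enough for a union bound over $2^{\Omega(n^2)}$ constraints. In degree $d$ the number of constraints rises to $2^{\Omega(n^d)}$.

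Our approach is to prove two general estimates. The first is a Bernstein inequality for arbitrary functions of the codewords of a random low-degree code. It gives secrecy and soft covering, and it also gives low-degree randomness extractors that output almost all of the entropy. The second is a packing lemma for pairs of codewords, which gives reliability. Neither estimate is tied to the AWTC II, and we apply them to two other classical adversarial channels as well.

\section{Preliminaries, Results \& Related Work}

\subsection{Notation}

Sequences are set in bold, and $\one\{\cdot\}$ is an indicator. We write $\binom{a}{\le d}=\sum_{i\le d}\binom ai$ and $z_+=\max\{z,0\}$. The symbol $\E_{\bm x}$ denotes the average over a uniform binary word $\bm x$. Relative entropy $D$ and R\'enyi divergence $D_\alpha$ are in bits. Quantities such as $Rn$ and $rn$ are treated as integers. Constants implied by $O(\cdot)$ and $\Omega(\cdot)$ may depend on the degree, the rates, the channel and any fixed slack parameter, but not on $n$.

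\subsection{Setup}

\textit{Code:} An $[n,Rn,R'n]$ code maps an index $u=(m,w)\in\F^{Rn}\times\F^{R'n}$ to a codeword in $\F^n$. To send the message $M$, Alice draws a private uniform key $W$ and transmits the codeword indexed by $(M,W)$.

\textit{The AWTC II:} We allow more general observations than bit reads. Let $\mathscr B$ be a family of subsets of $\F^n$, called \textit{cells}. A \textit{$(\mathscr B,p,r)$-adversary}, knowing the code, partitions $\F^n$ into at most $2^{rn}$ cells. It learns the cell $Z$ that contains the codeword and then adds an error of weight at most $pn$. If $\mathscr B$ consists of the $3^n$ subcubes, this includes the $(p,r)$-AWTC II, even when each read position depends on the bits already seen. A randomized adversary is a mixture of deterministic ones, so we consider only the latter.

\textit{Secrecy:} The semantic leakage $\mathrm{Sem}$ is the maximum of $I(M;Z)$ over message distributions and adversaries \cite{BTV,GCP}.

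\textit{Reliability:} $P^{\max}_{\mathrm{error}}$ is the maximum, over messages and adversaries, of the probability that Bob fails to recover the \textit{pair} $(M,W)$. This is more demanding than recovering $M$ alone.

\subsection{Results}

All our random codes have the form $\bm X(u)=\bm h(u)G$. Here $\bm h$ is a fixed \textit{feature map} from $\F^\ell$ to binary row vectors, and $G$ is a binary matrix with $n$ columns, uniformly random unless stated otherwise. Codewords whose feature vectors are linearly independent are then independent and uniform.

\begin{definition}
A \emph{random code (or map) of degree $d$} uses the feature map $\bm h_d(u)$ that lists all multilinear monomials in $u$ of degree at most $d$, including $1$. Thus its $n$ coordinates are independent uniform polynomials of degree at most $d$. For $d=2$ we call it \emph{quadratic}.

A \emph{random pseudolinear code with parameter $k$} \cite{GI,RNBLP} uses a feature map with $\bm h(0)=0$ for which any $k$ or fewer distinct nonzero indices have linearly independent feature vectors.
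\end{definition}

Consider a sum of independent centered terms with total variance $\sigma^2$, each bounded by $L$. By Bernstein's inequality, it exceeds a constant times $2^{a/2}\sigma+2^aL$ with probability at most $2^{-2^a}$. Our main result says that in degree $d$, the exponent $2^a=\binom{a}{\le a}$ is simply truncated to $\binom{a}{\le d}$.

\begin{theorem}[Bernstein inequality in degree $d$]\label{thm:main}
Let $\bm X:\F^\ell\to\F^n$ be a random map of degree $d\ge1$. For each $u\in\F^\ell$ let $f_u:\F^n\to\mathbb R$ satisfy $\E_{\bm x}f_u(\bm x)=0$. Put
\[
T=\sum_uf_u(\bm X(u)),\qquad \hat\sigma^2=\sum_uf_u(\bm X(u))^2,\qquad \sigma^2=\E\hat\sigma^2 .
\]
Let $(K,\theta)$ be either $(2^{d+2},1)$ or $(2^7,\frac12)$. For every integer $a\ge0$,
\begin{equation}\label{eq:self}
\PP\Big(T^2>2^{a+10}(K\sigma^2+\hat\sigma^2)\Big)\le10\cdot2^{-\theta\binom a{\le d}} .
\end{equation}
If also $|f_u|\le L$ for all $u$, then
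\begin{equation}\label{eq:bern}
\PP\Big(|T|>64\big(\sqrt K\,2^{a/2}\sigma+2^aL\big)\Big)\le11\cdot2^{-\theta\binom a{\le d}} .
\end{equation}
\end{theorem}

\begin{remark}
The bounds do not depend on $\ell$ or $n$. With $\theta=1$, (\ref{eq:bern}) is sharp for each $d$, up to constant factors in the deviation and in the probability. Indeed, take $\ell=a$, $n=1$ and $f_u(x)=(-1)^x$. With probability $2^{-\binom a{\le d}}$ the polynomial vanishes, and then $T=2^a=\frac12(2^{a/2}\sigma+2^aL)$. With $\theta=\frac12$ all constants are absolute, and for $d\ge a$ we recover the classical inequality up to constants.
\end{remark}

The first consequence concerns soft covering. Let $Q_U$ be uniform on $\mathcal U=\F^j$, and let $Q_{V|U}$ be a channel with finite output alphabet. Any input distribution with dyadic probabilities is obtained by absorbing a symbol map into the channel. For a code $\bm X:\F^{R'n}\to\mathcal U^n=\F^{jn}$, let $P_{\bm V}$ be the output distribution when a uniformly chosen codeword is sent through $Q^n_{V|U}$. Define
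\[
E(R')=\max_{0\le\lambda\le1}\lambda\big(R'-D_{1+\lambda}(Q_{U,V}\|Q_UQ_V)\big).
\]
This is positive when $R'>I(U;V)$. For nontrivial channels it is the exact decay exponent of the expected divergence under fully independent codewords \cite{PTM}.

\begin{theorem}[Soft covering in degree $d$]\label{thm:soft}
Fix $d\ge2$, $R'>I(U;V)$ and $\epsilon\in(0,E(R'))$. For a random code of degree $d$,
\[
\PP\Big(D(P_{\bm V}\|Q_V^n)>2^{-(E(R')-\epsilon)n}\Big)\le2^{-\Omega(n^d)} .
\]
If $I(U;V)>0$, this probability is also at least $2^{-O(n^d)}$.
\end{theorem}

For comparison, the lemma of \cite{RNBLP} has failure probability $2^{-k\Omega(n)+O(n)}$ for $k$-wise independent codewords. We now return to the AWTC II.

\begin{theorem}\label{thm:awtc}
Fix $d\ge2$, $p\in[0,\frac12)$, $r\ge0$, $R>0$ and $R'>r$ with $R+R'<1-H_2(p)$. There are $c,\gamma>0$ such that the following hold for all large $n$.
\begin{enumerate}
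\item[(a)] Let $\mathscr B$ be any fixed family of at most $2^{cn^d}$ cells. With probability at least $1-2^{-cn^d}$, a random $[n,Rn,R'n]$ code of degree $d$ has
\[
\mathrm{Sem}\le2^{-\gamma n}\quad\text{and}\quad P^{\max}_{\mathrm{error}}\le2^{-\gamma n}
\]
against $(\mathscr B,p,r)$-adversaries, under minimum-distance decoding.
\item[(b)] The reliability claim of (a) for $d=2$ also holds for every random pseudolinear code with parameter $k=4$.
\item[(c)] Let $\mathscr B$ be the family of subcubes. A quadratic code that meets both bounds of (a) with probability at least $1-2^{-n}$ can be generated in polynomial time from $O(n)$ random bits.
\end{enumerate}
\end{theorem}

Quadratic codes therefore achieve (\ref{eq:rate}), with a seed of $O(n)$ bits in place of the $O(n^2)$ bits of \cite{RNBLP}. By \cite[Theorem 1]{RNBLP}, the degree cannot be lowered to one. Higher degrees handle stronger adversaries. For example, an adversary that adaptively evaluates $rn$ polynomials of degree at most $e$ on the codeword uses $2^{O(n^{e+1})}$ possible cells, so degree $e+2$ suffices against it.

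\begin{remark}
Regard the whole pair $(m,w)$ as the message. Then (b) shows that for $r<1-H_2(p)$, pseudolinear codes with $k=4$ achieve the capacity $1-H_2(p)$ under average error. Hence the condition $k=\Omega(1/\epsilon)$ in \cite[Theorem 1]{RNBP} is not necessary, which answers the question raised there.
\end{remark}

The same tools apply beyond binary channels. A finite arbitrarily varying channel (AVC) is a kernel $Q(y|x,s)$ whose state sequence is chosen by an adversary who knows the code but not the message. The sequence is \textit{admissible} if $\frac1n\sum_il(s_i)\le\Lambda$, where $\min_sl(s)=0<\Lambda$. A kernel $J(s|x)$ is \textit{symmetrizing} if $\sum_sJ(s|x')Q(y|x,s)$ is symmetric in $x,x'$ for each $y$. For an input distribution $P$, let
\[
\Lambda_0(P)=\min_{J\text{ symmetrizing}}\sum_{x,s}P(x)J(s|x)l(s),\qquad
I(P,\Lambda)=\min_{P_S:\,\E l(S)\le\Lambda}I(X;Y),
\]
where $(X,S,Y)\sim P\times P_S\times Q$ and an empty minimum is $\infty$.

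\begin{theorem}\label{thm:other}
With probability $1-2^{-\Omega(n^2)}$, a random quadratic code with codewords in $(\F^j)^n$ performs as follows.
\begin{enumerate}
\item[(a)] Consider a discrete memoryless main channel $Q_{Y|X}$ and a passive adversary who reads a nonadaptively chosen fraction $r\in(0,1)$ of its inputs. Pass each code symbol through a channel $Q_{X|U}$, with $U$ uniform on $\F^j$. If $0<R<I(U;Y)-rI(U;X)$, then for a suitable key rate both $\mathrm{Sem}$ and $P^{\max}_{\mathrm{error}}$ are $2^{-\Omega(n)}$.
\item[(b)] Consider an AVC. Apply to each code symbol a fixed map from $\F^j$ onto the input alphabet, and let $P$ be the image of the uniform distribution. If $\Lambda_0(P)>\Lambda$ and $0<R<I(P,\Lambda)$, then the code of rate $R$, used with no key, has average error $2^{-\Omega(n)}$ for all admissible state sequences. The same holds for random pseudolinear codes with $k=4$.
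\end{enumerate}
\end{theorem}

By continuity, the rates in (a) approach the semantic-secrecy capacity $\max_{U-X-Y}[I(U;Y)-rI(U;X)]$ found in \cite{GCP}. For (b), Csisz\'ar and Narayan \cite{CN} showed that the capacity is zero if $\max_P\Lambda_0(P)<\Lambda$, and is $\max\{I(P,\Lambda):\Lambda_0(P)\ge\Lambda\}$ if $\max_P\Lambda_0(P)>\Lambda$. The rates in (b) approach the latter value, since $I(\cdot,\Lambda)$ is continuous and $\Lambda_0$ is either infinite or concave and continuous. We do not treat the boundary case $\max_P\Lambda_0(P)=\Lambda$.

Lastly, Theorem \ref{thm:main} gives a leftover hash lemma with a very small failure probability.

\begin{corollary}\label{cor:ext}
Let $P$ be a distribution on $\F^\ell$ with $\max_uP(u)\le2^{-\kappa}$. Let $\delta\in(0,1)$, let $a\ge0$ be an integer, and let $n\le\kappa-2\log_2(1/\delta)-a-d-16$. Except with probability $11\cdot2^{n-\binom a{\le d}}$, a random map of degree $d$ sends $P$ to a distribution on $\F^n$ whose probabilities all lie within $(1\pm\delta)2^{-n}$.
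\end{corollary}

\begin{proof}
For each $\bm z\in\F^n$ apply (\ref{eq:bern}) with $\theta=1$ to $f_u(\bm x)=P(u)(\one\{\bm x=\bm z\}-2^{-n})$. Here $\sigma^2\le2^{-\kappa-n}$ and $L=2^{-\kappa}$.
\end{proof}

For example, $\F^\ell$ has at most $2^{\ell(\kappa+1)}$ affine subspaces of dimension $\kappa$. For fixed $d\ge3$, one map of degree $d$ therefore extracts $\kappa-2\log_2(1/\delta)-o(\kappa)$ bits from all of them whenever $\kappa/\ell^{1/(d-1)}\to\infty$. Below a constant times $\ell^{1/(d-1)}$, not even one bit can be extracted in degree $d$ \cite{CT}.

\subsection{Related Work}

\textit{Limited Independence:} Goldfeld, Cuff and Permuter \cite{GCP} proved soft covering with doubly exponential confidence for independent codewords. The versions for $k$-wise independence in \cite{RNBLP,RNBP} rest on moment bounds of order at most $k$ \cite{SSS,BR}, which is why $k$ must grow there. Our Lemma \ref{lem:upper} combines that moment method with the rank argument of Zyablov and Pinsker \cite{ZP}.

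\textit{Reed--Muller Codes and Extractors:} Ben-Eliezer, Hod and Lovett \cite{BHL} showed that a random polynomial of degree $d$ in $\ell$ variables has bias $2^{-\Omega(\ell/d)}$ except with probability $2^{-\Omega(\binom\ell{\le d})}$. Extraction from general sources was studied in \cite{AGMR,GGHNY}. An error of the form $2^{-\Omega(\kappa/d)}$ yields only a fraction of the entropy, whereas capacity requires the square-root error of Theorem \ref{thm:main}. The idea that a biased polynomial is determined by majority votes over random shifts comes from \cite{BV,KLP}. Sberlo and Shpilka \cite{SS} use it with shifts in a subspace, and for one output bit and unit weights their counting argument gives a bound of the same shape as ours. Lemma \ref{lem:signs} is a weighted, dimension-free form of that idea. We are not aware of an earlier inequality of this kind for arbitrary functions of many output bits.

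\textit{Code Constructions:} Efficient capacity-achieving codes are known for $p=0$ with nonadaptive reads \cite{CDS,LCGSW} and for $r=0$ \cite{GS}. For nonadaptive bit reads, secrecy alone can also be deduced from the small bias of high-rank quadratic forms, by the Fourier argument of \cite{DS}. Theorem \ref{thm:main} is what lets us treat adaptive reads, arbitrary cells and arbitrary channels at the full rate. In our packing lemma, the distinctness of the sums $\bm h(u)+\bm h(u')$ plays the role that algebraic manipulation detection plays in \cite{GS}.

\section{Proof of Theorem \ref{thm:main}}

\subsection{Overview of Proof of Theorem \ref{thm:main}}

We split the index set into about $2^a$ fibers using a random linear map $\pi$. If $T$ is very large, then most fibers receive nearly their proportional share of it. On the other hand, adding a random degree-$d$ function of $\pi(u)$ to the code does not change its distribution, and this shifts each fiber separately. There are about $\binom a{\le d}$ independent shifts, so it is very unlikely that most fibers are large together.

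Throughout this section, $t(a)=\binom a{\le d}$. We use one known fact about polynomials.

\begin{lemma}[\cite{Wei,KS,BHL}]\label{lem:rank}
If $\mathcal A\subseteq\F^\ell$ has at least $2^a$ elements, then $\{\bm h_d(u):u\in\mathcal A\}$ has rank at least $\binom a{\le d}$.
\end{lemma}

\begin{lemma}[Nonnegative sums]\label{lem:upper}
Let $\bm X(u)=\bm h(u)G$. Suppose that every subspace of dimension less than $t$ contains $\bm h(u)$ for at most $A$ indices $u$. Let $g_u:\F^n\to[0,1]$, and let $\mu>0$ satisfy $\mu\ge\sum_u\E_{\bm x}g_u(\bm x)$. Then for $\lambda>0$,
\[
\PP\Big(\sum_ug_u(\bm X(u))\ge A+\lambda\mu\Big)\le\lambda^{-t}.
\]
For a random map of degree $d$, one may take $t=t(a)$ and $A=2^a$ for any integer $a\ge0$.
\end{lemma}

\begin{proof}
Sum $\prod_{i=1}^tg_{u_i}(\bm X(u_i))$ over all sequences $(u_1,\dots,u_t)$ with linearly independent feature vectors. The expectation of this sum is at most $\mu^t$. When the $u_i$ are chosen in turn, the indices excluded at each step carry total weight at most $A$. So on the stated event the sum is at least $(\lambda\mu)^t$, and Markov's inequality applies. The last claim follows from Lemma \ref{lem:rank}.
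\end{proof}

\begin{lemma}[Random fibers]\label{lem:hash}
Let $v_u$, $u\in\F^\ell$, be vectors in a Euclidean space, with sum $v$. Let $\pi:\F^\ell\to\F^b$ be a uniformly random linear map, and put $v^{(y)}=\sum_{u:\pi(u)=y}v_u$. Then
\[
\E\sum_y\|v^{(y)}-2^{-b}v\|^2=\E\sum_y\|v^{(y)}\|^2-2^{-b}\|v\|^2\le\sum_u\|v_u\|^2 .
\]
\end{lemma}

\begin{proof}
The equality holds because $\sum_yv^{(y)}=v$. Distinct indices share a fiber with probability $2^{-b}$, so $\E\sum_y\|v^{(y)}\|^2=2^{-b}\|v\|^2+(1-2^{-b})\sum_u\|v_u\|^2$.
\end{proof}

\subsection{Signed Sums}

We first treat a single output bit.

\begin{lemma}\label{lem:signs}
Let $q:\F^\ell\to\F$ be a uniform polynomial of degree at most $d$. Let $Z=\sum_uc_u(-1)^{q(u)}$, where the $c_u$ are real and $\sum_uc_u^2=1$. For both choices of $(K,\theta)$ and every integer $a\ge0$,
\[
\PP(Z^2>K2^a)\le4\cdot2^{-\theta t(a)} .
\]
\end{lemma}

\begin{proof}
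Take $b=a$ if $\theta=1$, and $b=a+3$ if $\theta=\frac12$. Draw $\pi$ as in Lemma \ref{lem:hash}, independently of $q$, and let $Z_y$ be the part of $Z$ coming from the fiber $\pi^{-1}(y)$. Let $\mathcal E$ be the event that fewer than $2\cdot4^b/(K2^a)$ of the $Z_y$ are nonpositive.

Fix $q$ with $Z>\sqrt{K2^a}$. By Lemma \ref{lem:hash} and Markov's inequality, $\sum_y(Z_y-2^{-b}Z)^2\le2$ with probability at least $\frac12$ over $\pi$. Each nonpositive $Z_y$ contributes more than $4^{-b}K2^a$ to this sum, so $\mathcal E$ then occurs. Hence
\begin{equation}\label{eq:sym}
\PP\big(Z>\sqrt{K2^a}\big)\le2\,\PP(\mathcal E).
\end{equation}

Let $g:\F^b\to\F$ be an independent uniform polynomial of degree at most $d$. The pair $(q+g\circ\pi,\pi)$ has the same distribution as $(q,\pi)$, and its fiber sums are $(-1)^{g(y)}Z_y$. Condition on $(q,\pi)$. For the new pair to satisfy $\mathcal E$, the polynomial $g$ must differ from the fixed word $(\one\{Z_y<0\})_y$ in fewer than $2\cdot4^b/(K2^a)$ positions.

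If $\theta=1$, this number is $2^{a-d-1}$. Distinct polynomials of degree at most $d$ on $\F^a$ differ in at least $2^{a-d}$ positions. So at most one $g$ qualifies, and $\PP(\mathcal E)\le2^{-t(a)}$.

If $\theta=\frac12$, the number is $2^a$, so $g$ must agree with the word in more than $7\cdot2^a$ positions. Lemma \ref{lem:upper} with $A=2^a$, $\mu=4\cdot2^a$ and $\lambda=\frac32$ gives $\PP(\mathcal E)\le(2/3)^{t(a)}\le2^{-t(a)/2}$.

Since $Z$ is symmetric about zero, the lemma follows from (\ref{eq:sym}).
\end{proof}

\subsection{General Sums}

We may assume $\sigma>0$. The codewords are pairwise independent, so $\E T^2=\sigma^2$ and the left side of (\ref{eq:self}) is at most $2^{-a-10}$. If $d=1$ or $a\le2$, then $t(a)\le a+2$ and (\ref{eq:self}) follows. So assume $d\ge2$ and $a\ge3$.

\textit{Step 1: Averaging over a common shift.} For $\bm x\in\F^n$ let
\[
F(\bm x)=\sum_uf_u(\bm X(u)+\bm x),\qquad \|F\|^2=\E_{\bm x}F(\bm x)^2 .
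\]
Thus $T=F(\bm 0)$. Expand $f_u(\bm x)=\sum_{\bm\xi\ne\bm0}\hat f_u(\bm\xi)(-1)^{\bm\xi\cdot\bm x}$ and put $\sigma_{\bm\xi}^2=\sum_u\hat f_u(\bm\xi)^2$. By Parseval's identity, $\sum_{\bm\xi}\sigma_{\bm\xi}^2=\sigma^2$ and
\[
\|F\|^2=\sum_{\bm\xi:\,\sigma_{\bm\xi}>0}\sigma_{\bm\xi}^2Z_{\bm\xi}^2,\qquad
Z_{\bm\xi}=\sum_u\frac{\hat f_u(\bm\xi)}{\sigma_{\bm\xi}}(-1)^{\bm\xi\cdot\bm X(u)} .
\]
For $\bm\xi\neq\bm0$ the polynomial $\bm\xi\cdot\bm X$ is uniform, so Lemma \ref{lem:signs} applies to $Z_{\bm\xi}$. Integrating its tail gives
\[
\E(Z_{\bm\xi}^2-K2^a)_+\le\sum_{i\ge a}4K2^i\,2^{-\theta t(i)}\le8K2^a\,2^{-\theta t(a)} .
\]
The last inequality holds because $t(i+1)-t(i)=\binom i{\le d-1}\ge4$ for $i\ge3$, so each term is at most half the previous one. By convexity, the same bound holds for $\E(\|F\|^2/\sigma^2-K2^a)_+$. Markov's inequality now gives
\begin{equation}\label{eq:norm}
\PP\big(\|F\|^2>2K2^a\sigma^2\big)\le8\cdot2^{-\theta t(a)} .
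\end{equation}

\textit{Step 2: Removing the average.} Put $\Theta^2=2^a(K\sigma^2+\hat\sigma^2)$. In view of (\ref{eq:norm}), inequality (\ref{eq:self}) will follow from
\begin{equation}\label{eq:goal}
\PP\big(|T|>32\Theta\ \text{ and }\ \|F\|^2\le2\Theta^2\big)\le2\cdot2^{-t(a)} .
\end{equation}
Let $b=a+2$, draw an independent $\pi$ as in Lemma \ref{lem:hash}, and let $F_y$ be the part of $F$ coming from $\pi^{-1}(y)$. Let $\mathcal E'$ be the event that $|F_y(\bm0)|>3\|F_y\|$ for at least half of the $y\in\F^b$.

Fix $\bm X$ in the event of (\ref{eq:goal}). Apply Lemma \ref{lem:hash} first to the numbers $f_u(\bm X(u))$ and then to the functions $f_u(\bm X(u)+\cdot)$:
\begin{align*}
\E_\pi\sum_y\big(F_y(\bm0)-2^{-b}T\big)^2&\le\hat\sigma^2\le4\cdot2^{-b}\Theta^2,\\
\E_\pi\sum_y\|F_y\|^2&\le2^{-b}\|F\|^2+\sigma^2\le4\cdot2^{-b}\Theta^2 .
\end{align*}
With probability at least $\frac12$, both sums are at most $16\cdot2^{-b}\Theta^2$. Suppose so, and put $\tau=8\cdot2^{-b}\Theta$. At most a quarter of the $y$ have $|F_y(\bm0)-2^{-b}T|>\tau$, and at most a quarter have $\|F_y\|>\tau$. Since $2^{-b}|T|>4\tau$, every remaining $y$ has $|F_y(\bm0)|>3\tau\ge3\|F_y\|$. Thus the probability in (\ref{eq:goal}) is at most $2\,\PP(\mathcal E')$.

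To bound $\PP(\mathcal E')$, replace $\bm X$ by $\bm X+\bm g\circ\pi$, where $\bm g:\F^b\to\F^n$ is an independent random map of degree $d$. This preserves the joint distribution of the code and $\pi$. It leaves each $\|F_y\|$ unchanged and turns $F_y(\bm0)$ into $F_y(\bm g(y))$. Condition on $(\bm X,\pi)$. By Markov's inequality, each function $\bm x\mapsto\one\{|F_y(\bm x)|>3\|F_y\|\}$ has mean at most $\frac19$. Apply Lemma \ref{lem:upper} to $\bm g$ with $A=2^a$, $\mu=2^{a-1}$ and $\lambda=2$. Since $A+\lambda\mu=2^{b-1}$, we get $\PP(\mathcal E')\le2^{-t(a)}$. This proves (\ref{eq:goal}), and hence (\ref{eq:self}).

\textit{Step 3: Bounded terms.} Now let $d\ge1$ and $a\ge0$ be arbitrary, and suppose $|f_u|\le L$. Lemma \ref{lem:upper} with $g_u=f_u^2/L^2$ and $\lambda=2$ shows that $\hat\sigma^2\le2^aL^2+2\sigma^2$ except with probability $2^{-t(a)}$. Substituting this into (\ref{eq:self}) gives (\ref{eq:bern}). \hfill$\square$

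\section{A Soft-Covering Lemma for Low-Degree Codes}

We prove Theorem \ref{thm:soft}. The self-normalized form (\ref{eq:self}) is what preserves the exponent $E(R')$.

\textit{Setup:} For $\bm v$ in the support of $Q_V^n$, define
\[
z_{\bm v}(\bm x)=2^{-R'n}\frac{Q^n_{V|U}(\bm v|\bm x)}{Q^n_V(\bm v)},\qquad
\Delta_{\bm v}=\sum_wz_{\bm v}(\bm X(w))=\frac{P_{\bm V}(\bm v)}{Q^n_V(\bm v)} .
\]
Then $\E\Delta_{\bm v}=1$ and $\Delta_{\bm v}\le2^{jn}$. Let $\psi(z)=\min\{z^2,|z|\}$. The function $x\ln x-x+1$ is at most $(x-1)^2$ for $x\ge0$, and at most $2(x-1)\ln x$ for $x\ge2$. Therefore
\begin{equation}\label{eq:kl}
D(P_{\bm V}\|Q_V^n)\le O(n)\sum_{\bm v}Q_V^n(\bm v)\,\psi(\Delta_{\bm v}-1).
\end{equation}

\textit{One output sequence:} Split $z_{\bm v}$ into the parts $z_{\bm v}\one\{z_{\bm v}\le1\}$ and $z_{\bm v}\one\{z_{\bm v}>1\}$. Let $T'$ and $T''$ be the corresponding centered sums over $w$, so that $\Delta_{\bm v}-1=T'+T''$. Put $\Psi_{\bm v}=\sum_w\psi(z_{\bm v}(\bm X(w)))$. Then $|T''|\le\Psi_{\bm v}+\E\Psi_{\bm v}$. For the sum $T'$, both $\sigma^2$ and $\hat\sigma^2$ are also at most $\Psi_{\bm v}+\E\Psi_{\bm v}$, because $(x-y)^2\le x^2+y^2$ for $x,y\ge0$. Comparing $|T'|$ with $|T''|$ shows that $\psi(T'+T'')\le4(T')^2+2|T''|$.

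Take $a=\lfloor\epsilon n/3\rfloor$. Apply (\ref{eq:self}) to $T'$ and take a union bound over the $2^{O(n)}$ sequences $\bm v$. Since $d\ge2$, except with probability $2^{-\Omega(n^d)}$ we have
\begin{equation}\label{eq:onev}
\psi(\Delta_{\bm v}-1)\le O(2^a)\,(\Psi_{\bm v}+\E\Psi_{\bm v})\quad\text{for all }\bm v .
\end{equation}

\textit{Averaging over outputs:} Let $\Psi=\sum_{\bm v}Q_V^n(\bm v)\Psi_{\bm v}$. Then
\[
\Psi=2^{-R'n}\sum_wg(\bm X(w)),\qquad
g(\bm x)=\sum_{\bm v}Q^n_{V|U}(\bm v|\bm x)\min\{1,z_{\bm v}(\bm x)\}\in[0,1].
\]
For $\lambda\in[0,1]$ we have $\min\{1,z\}\le z^\lambda$, so $\E\Psi=\E_{\bm x}g(\bm x)\le2^{-nE(R')}$. By Lemma \ref{lem:upper} and $E(R')\le R'$, except with probability $2^{-\Omega(n^d)}$,
\[
\Psi\le2^{a-R'n}+2\cdot2^{-nE(R')}\le2^{a+2}\,2^{-nE(R')} .
\]
Together with (\ref{eq:kl}) and (\ref{eq:onev}), this bounds the divergence by $O(n4^a)\,2^{-nE(R')}$, which is at most $2^{-(E(R')-\epsilon)n}$ for large $n$.

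\textit{Lower bound:} If $I(U;V)>0$, choose a symbol $u_0$ with $Q_{V|U=u_0}\ne Q_V$. With probability $2^{-j\binom{R'n}{\le d}}$, every codeword begins with $u_0$. By data processing, the divergence is then at least the positive constant $D(Q_{V|U=u_0}\|Q_V)$. \hfill$\square$

\section{A Packing Lemma for Low-Degree and Pseudolinear Codes}

A decoding error involves two codewords, so we need to control pairs of feature vectors.

\begin{definition}
A feature map $\bm h$ is \emph{$(t,A)$-evasive} if every subspace of dimension less than $2t$ contains $\bm h(u)$ for at most $A$ indices $u$, and contains $\bm h(u)+\bm h(u')$ for at most $A$ ordered pairs $u\ne u'$.
\end{definition}

Linear codes violate the second condition badly, since all pairs with the same difference give the same sum.

\begin{lemma}\label{lem:evasive}
Fix $\eta>0$ and $d\ge2$. For large $n$, the map $\bm h_d$ is $(t,2^{\eta n})$-evasive with $t=\Omega(n^{d-1})$. Every pseudolinear feature map with $k=4$ is $(t,2^{\eta n})$-evasive with $t=\Omega(n)$.
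\end{lemma}

\begin{proof}
A pseudolinear map with $k=4$ is injective, and distinct unordered pairs have distinct sums. A subspace of dimension less than $2t$ has fewer than $4^t$ elements. So the map is $(t,2\cdot4^t)$-evasive for every $t$.

For $\bm h_d$, consider any $4^{a+1}$ ordered pairs $u\ne u'$. A random affine function $\chi$ has $\chi(u)=1$ and $\chi(u')=0$ with probability $\frac14$. Fix a $\chi$ that does so for at least $4^a$ of the pairs. These pairs have at least $2^a$ distinct first entries or at least $2^a$ distinct second entries. Assume the former; in the other case use $1+\chi$.

If $g$ has degree at most $d-1$, then $\chi g$ has degree at most $d$, and $(\chi g)(u)+(\chi g)(u')=g(u)$ on these pairs. So one linear map sends $\bm h_d(u)+\bm h_d(u')$ to $\bm h_{d-1}(u)$ for all of them. By Lemma \ref{lem:rank}, the sums have rank at least $\binom a{\le d-1}$. Hence $\bm h_d$ is $(t,4^{a+1})$-evasive whenever $2t\le\binom a{\le d-1}$, the condition on single indices being immediate from Lemma \ref{lem:rank}. Take $a=\lfloor\eta n/2\rfloor-1$.
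\end{proof}

Let $Q(y|\bm x)\ge0$ satisfy $\sum_yQ(y|\bm x)\le1$ for each $\bm x\in\F^n$. For each $(\bm x,y)$ fix a set $\mathcal R(\bm x,y)\subseteq\F^n$ of \textit{rivals}: words that could cause an error if they were codewords. For a nonempty set $\mathcal K\subseteq\F^\ell$ of transmitted indices, define
\begin{align*}
\mathrm{Err}&=\frac1{|\mathcal K|}\sum_{u\in\mathcal K}\sum_yQ(y|\bm X(u))\,\one\big\{\exists u'\in\F^\ell\setminus\{u\}:\bm X(u')\in\mathcal R(\bm X(u),y)\big\},\\
\rho&=\E_{\bm x}\sum_yQ(y|\bm x)\min\big\{1,\,2^{\ell-n}|\mathcal R(\bm x,y)|\big\},\\
\iota&=\max_{\bm x'}\ \E_{\bm x}\sum_yQ(y|\bm x)\,\one\{\bm x'\in\mathcal R(\bm x,y)\}.
\end{align*}
Here $\rho$ is the random-coding union bound \cite{PPV} on the expected error of independent codewords. The quantity $\iota$ measures the harm that one badly placed codeword can do.

\begin{lemma}[Packing lemma]\label{lem:pack}
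If $\bm X(u)=\bm h(u)G$ and $\bm h$ is $(t,A)$-evasive with $A\ge2$, then
\[
\PP\Big(\mathrm{Err}>5A^2\big(\rho+\iota+|\mathcal K|^{-1}\big)\Big)\le(2^n+2)A^{-t}.
\]
\end{lemma}

\begin{proof}
Put $\mu=|\mathcal K|(\rho+\iota)+1$. Call $(\bm x,y)$ \textit{heavy} if $2^{\ell-n}|\mathcal R(\bm x,y)|>1$, and \textit{light} otherwise. Define
\[
g_0(\bm x)=\sum_{y:\,(\bm x,y)\text{ heavy}}Q(y|\bm x),\qquad
g(\bm x,\bm x')=\sum_{y:\,(\bm x,y)\text{ light}}Q(y|\bm x)\,\one\{\bm x'\in\mathcal R(\bm x,y)\}.
\]
Both take values in $[0,1]$. Moreover $\E_{\bm x}g_0\le\rho$, $\E_{\bm x}g(\bm x,\bm x')\le\iota$ for each $\bm x'$, and $2^\ell\,\E_{\bm x}\E_{\bm x'}g\le\rho$. By Lemma \ref{lem:upper} with $\lambda=A$, except with probability $(2^n+1)A^{-t}$,
\begin{equation}\label{eq:cols}
\sum_{u\in\mathcal K}g_0(\bm X(u))\le2A\mu\qquad\text{and}\qquad\sum_{u\in\mathcal K}g(\bm X(u),\bm x')\le2A\mu\ \text{ for all }\bm x' .
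\end{equation}
Assume (\ref{eq:cols}). The heavy terms contribute at most $2A\mu$ to $|\mathcal K|\,\mathrm{Err}$. Charge each nonzero light term to one index $u'$ that witnesses it. This produces weights
\[
0\le\omega(u,u')\le g(\bm X(u),\bm X(u')),\qquad u\in\mathcal K,\ u'\ne u,
\]
whose total is the light contribution. For fixed $u$ they sum to at most $1$, and for fixed $u'$ to at most $2A\mu$. So for any subspace of dimension less than $2t$, the pairs for which $\bm h(u)$, $\bm h(u')$ or $\bm h(u)+\bm h(u')$ lies in the subspace have total weight at most $A+2A^2\mu+A\le3A^2\mu$.

Let $\Sigma$ be the sum of $\prod_{i=1}^tg(\bm X(u_i),\bm X(u_i'))$ over all sequences of $t$ pairs, with $u_i\in\mathcal K$, whose $2t$ feature vectors are linearly independent. Then $\E\Sigma\le(|\mathcal K|\rho)^t\le\mu^t$. If (\ref{eq:cols}) holds and the total weight is at least $3A^2\mu+A\mu$, choosing the pairs in turn shows that $\Sigma\ge(A\mu)^t$. This has probability at most $A^{-t}$. In the remaining case, $|\mathcal K|\,\mathrm{Err}\le3A\mu+3A^2\mu\le5A^2\mu$.
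\end{proof}

\section{Proof of Theorem \ref{thm:awtc}}

\textit{Setup:} Let $\epsilon=\min\{R'-r,\ 1-H_2(p)-R-R'\}$, $\eta=\epsilon/10$ and $A=2^{\eta n}$. For a cell $\mathcal B$ write $\beta=2^{-n}|\mathcal B|$. Bob outputs an index whose codeword is nearest to the received word. We first bound the contribution of one cell. Adaptivity then costs nothing, because the union bound runs over cells and not over partitions.

\subsection{Secrecy Analysis}

Fix a message $m$ and a cell $\mathcal B$. Take $f_{(m,w)}(\bm x)=\one\{\bm x\in\mathcal B\}-\beta$, and $f_u=0$ for the indices of all other messages. Then $\sigma^2\le\beta2^{R'n}$ and $L=1$. By (\ref{eq:bern}) with $a=\lfloor\eta n\rfloor$, except with probability $2^{-\Omega(n^d)}$,
\begin{equation}\label{eq:sec}
\Big|\#\{w:\bm X(m,w)\in\mathcal B\}-\beta2^{R'n}\Big|\le A^2\Big(\sqrt{\beta2^{R'n}}+1\Big).
\end{equation}

Suppose that (\ref{eq:sec}) holds for all messages and all cells, and consider a partition into at most $2^{rn}$ cells. Let $Q_Z$ be the distribution of the cell containing a uniform word. By the Cauchy--Schwarz inequality, $\sum\sqrt\beta\le2^{rn/2}$ over the partition. So for every $m$,
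\[
\|P_{Z|M=m}-Q_Z\|_1\le\delta,\qquad\text{where }\delta=2A^22^{-\epsilon n/2}.
\]
The same bound holds for $P_Z$ under any message distribution. By continuity of entropy \cite[Lemma 2.7]{CK}, for large $n$ both $H(Z)$ and $H(Z|M)$ are within $\delta\log_2(2^n/\delta)$ of the entropy of $Q_Z$. Hence $\mathrm{Sem}\le2\delta\log_2(2^n/\delta)=2^{-\Omega(n)}$.

\subsection{Reliability Analysis}

Fix $m$, $\mathcal B$ and an error $\bm e$ of weight at most $pn$. Call a key $w$ \textit{bad} if $\bm X(m,w)\in\mathcal B$ and the codeword of some other index lies within distance $pn$ of $\bm X(m,w)+\bm e$. Apply Lemma \ref{lem:pack} with $\mathcal K=\{m\}\times\F^{R'n}$, with $Q(\bm y|\bm x)=\one\{\bm x\in\mathcal B,\ \bm y=\bm x+\bm e\}$, and with $\mathcal R(\bm x,\bm y)$ the Hamming ball of radius $pn$ about $\bm y$. This ball has at most $2^{H_2(p)n}$ points, so
\[
\rho\le\beta2^{-\epsilon n},\qquad \iota\le2^{-(1-H_2(p))n}.
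\]
By Lemma \ref{lem:evasive}, $A^{-t}=2^{-\Omega(n^d)}$. So except with probability $2^{-\Omega(n^d)}$,
\begin{equation}\label{eq:rel}
\#\{\text{bad keys}\}\le5A^2\Big(2^{R'n}\big(\beta2^{-\epsilon n}+2^{-(1-H_2(p))n}\big)+1\Big).
\end{equation}

Suppose that (\ref{eq:rel}) holds for all $(m,\mathcal B,\bm e)$. An adversary assigns one error to each cell of its partition, and Bob can err only if the key is bad for the observed cell and its error. Summing over at most $2^{rn}$ cells and dividing by $2^{R'n}$ gives
\[
P^{\max}_{\mathrm{error}}\le5A^2\big(2^{-\epsilon n}+2^{-(1-H_2(p)-r)n}+2^{-(R'-r)n}\big)\le15A^22^{-\epsilon n}.
\]

\subsection{Combining Secrecy and Reliability Analysis}

There are at most $2\cdot4^n|\mathscr B|$ instances of (\ref{eq:sec}) and (\ref{eq:rel}). Each fails with probability at most $2^{-c_0n^d}$, where $c_0>0$ does not depend on $\mathscr B$. Since $d\ge2$, a union bound proves (a) with $c=c_0/3$. The reliability analysis used only Lemmas \ref{lem:evasive} and \ref{lem:pack}, so it also proves (b), after decreasing $c$ if necessary. Part (c) is proved in Appendix \ref{app:seed}. \hfill$\square$

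\section{Conclusion}

Random maps of degree $d$ obey Bernstein's inequality with $2^a$ replaced by $\binom a{\le d}$ in the exponent. On the exponential scales of coding theory, this makes degree two the first degree at which a union bound over any $2^{O(n)}$ adversarial choices costs no rate. Quadratic codes accordingly attain the random-coding rates stated above for the AWTC II, the wiretap channel II with a noisy main channel, and AVCs. Our decoders search over all codewords. It would be valuable to find a quadratic ensemble with the same concentration and a fast decoder.

\appendices

\section{Reducing the Seed}\label{app:seed}

We prove Theorem \ref{thm:awtc}(c). The tail bounds above control all fixed moments, and fixed moments survive when $G$ is drawn from a small-bias distribution.

We use two kinds of statistic $T$. For $(m,\mathcal B)$, let $T$ be the centered count in (\ref{eq:sec}), and let $\tau$ be the right side of (\ref{eq:sec}). For $(m,\mathcal B,\bm e)$, let $T$ count the pairs $(w,u')$ in which $u'$ witnesses that $w$ is bad, and let $\tau$ be $2A$ times the right side of (\ref{eq:rel}). The second statistic is at least the number of bad keys. There are at most $2\cdot12^n$ statistics in all. Each has $\tau\ge1$ and is a sum of at most $4^n$ terms in $[-1,1]$, each term depending on at most two codewords.

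First let $G$ be uniform. By Lemma \ref{lem:upper} with $\mu=1$ and $\lambda=A$, except with probability $2^{-\Omega(n^2)}$ no ball of radius $pn$ contains the codewords of $2A$ or more indices. Together with (\ref{eq:sec}) and (\ref{eq:rel}), this gives $\PP(|T|>\tau)\le2^{-\Omega(n^2)}$ for both kinds of statistic. Fix an even integer $q\ge5/\eta$. Since $|T|\le4^n$, we have $\E T^q\le\tau^q+1$ for large $n$.

Now draw the $O(n^3)$ entries of $G$ from a distribution under which every nonempty parity has bias at most $8^{-qn}$. Such a distribution can be sampled in polynomial time from $O(qn)$ random bits \cite{AGHP}. Any $2q$ codewords form a linear image of $G$ with $2qn$ bits. Each Fourier coefficient of their joint distribution therefore changes by at most $8^{-qn}$, and the distribution changes by at most $2^{qn}8^{-qn}$ in $\ell_1$. Since $T^q$ expands into at most $4^{qn}$ terms, $\E T^q$ changes by at most $1$. Hence
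\[
\PP(|T|>A\tau)\le3A^{-q}\le3\cdot2^{-5n}.
\]
So with probability at least $1-2^{-n}$, all instances of (\ref{eq:sec}) hold with an extra factor $A$, and all instances of (\ref{eq:rel}) hold with an extra factor $2A^2$. The resulting bounds $\delta\le2A^32^{-\epsilon n/2}$ and $P^{\max}_{\mathrm{error}}\le30A^42^{-\epsilon n}$ are still exponentially small, and $\gamma=\epsilon/10$ serves in all three parts of the theorem. \hfill$\square$

\section{Proof of Theorem \ref{thm:other}}

In both parts we use Lemma \ref{lem:pack} with $jn$ in place of $n$. By Lemma \ref{lem:evasive} with $\eta$ small enough, it has the following consequence. If $\rho$, $\iota$ and $|\mathcal K|^{-1}$ are uniformly $2^{-\Omega(n)}$ over $2^{O(n)}$ instances, then with probability $1-2^{-\Omega(n^2)}$ all the instances have $\mathrm{Err}\le2^{-\Omega(n)}$.

\textit{Part (a):} Choose $R'>rI(U;X)$ and $\zeta>0$ with $R+R'+2\zeta<I(U;Y)$. Fixing a message and a set of $rn$ coordinates leaves a random quadratic code of length $rn$ and rate $R'/r>I(U;X)$. By Theorem \ref{thm:soft} and a union bound, $D(P_{Z|M=m}\|Q_X^{rn})\le2^{-\Omega(n)}$ for all messages and coordinate sets. The largest of these divergences bounds $\mathrm{Sem}$.

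Say that a word $\bm x\in(\F^j)^n$ \textit{passes} for $\bm y$ if $Q^n_{Y|U}(\bm y|\bm x)>2^{(R+R'+\zeta)n}Q_Y^n(\bm y)$. Bob looks for a unique index whose codeword passes. Let $\mathcal R(\bm x,\bm y)$ be the set of all words if $\bm x$ does not pass, and the set of passing words otherwise. By the Chernoff bound, a uniform transmitted word fails to pass with probability $\varepsilon_n=2^{-\Omega(n)}$. Markov's inequality for the likelihood ratio, applied over $\bm x'$ and over $\bm y\sim Q_Y^n$ respectively, gives
\[
\rho\le\varepsilon_n+2^{-\zeta n},\qquad\iota\le\varepsilon_n+2^{-(R+R'+\zeta)n}.
\]
Taking $\mathcal K=\{m\}\times\F^{R'n}$ for each $m$ completes the proof.

\textit{Part (b):} We use the decoding rule and the uniqueness argument of Csisz\'ar and Narayan \cite{CN}. Joint types of words are taken after the symbol map. Fix a small $\zeta>0$. An admissible $\bm s$ \textit{explains} $(\bm x,\bm y)$ if their joint type satisfies $D(P_{XSY}\|P\times P_S\times Q)\le\zeta$. A word $\bm x$ is a \textit{candidate} for $\bm y$ if some admissible sequence explains $(\bm x,\bm y)$. Bob accepts $u$ if there is an admissible $\bm s$ such that
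\begin{enumerate}
\item $\bm s$ explains $(\bm X(u),\bm y)$, and
\item for every $u'\ne u$ whose codeword is a candidate, the joint type of $(\bm X(u),\bm X(u'),\bm s,\bm y)$ has $I(XY;X'|S)\le\zeta$.
\end{enumerate}

For small $\zeta$, at most one index is accepted. Otherwise, letting $\zeta\to0$ and passing to a limit of joint types gives variables $(X,X',S,S',Y)$ with $\E l(S),\E l(S')\le\Lambda$ and
\begin{align*}
P_{XX'Y}(x,x',y)&=P(x)P(x')\sum_sP_{S|X'}(s|x')Q(y|x,s)\\
&=P(x)P(x')\sum_sP_{S'|X}(s|x)Q(y|x',s).
\end{align*}
Since $P$ has full support, $\frac12(P_{S|X'}+P_{S'|X})$ is then a symmetrizing kernel of cost at most $\Lambda$. This contradicts $\Lambda_0(P)>\Lambda$. By continuity we may also take $\zeta$ so small that every candidate has empirical mutual information at least $R+\zeta$ with $\bm y$.

Fix the true state sequence $\bm s$. If it does not explain $(\bm x,\bm y)$, let $\mathcal R(\bm x,\bm y)$ be the set of all words. Otherwise let it be the set of candidates $\bm x'$ with $I(XY;X'|S)>\zeta$. If no other codeword is a rival, the transmitted index is accepted. The method of types \cite{CK} gives three bounds, each up to a factor polynomial in $n$.
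\begin{itemize}
\item For a uniform transmitted word, $\bm s$ fails to explain $(\bm x,\bm y)$ with probability at most $2^{-\zeta n}$.
\item For fixed $\bm x'$, the event $I(XY;X'|S)>\zeta$ has probability at most $2^{-\zeta n}$. Indeed, the pairs $(x_i,y_i)$ are independent, with distributions that depend only on $s_i$.
\item For fixed $\bm y$, a uniform word is a candidate with probability at most $2^{-(R+\zeta)n}$.
\end{itemize}
The first two bounds give $\iota\le n^{O(1)}2^{-\zeta n}$, and the first and third give $\rho\le n^{O(1)}2^{-\zeta n}$. Take $\mathcal K=\F^{Rn}$, with one instance for each of the $2^{O(n)}$ admissible state sequences. Only evasiveness was used, so the proof also covers pseudolinear codes with $k=4$. \hfill$\square$

\end{document}
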